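# Strongly M-Stationary Limits of a One-Sided Log-Exponential Regularization under Error Bounds and Second Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Pang, Lv and Xue studied the log-exponential regularization of mathematical programs with complementarity constraints (MPCC). They proved that its approximate second order stationary points have M-stationary limits under MPCC-LICQ, and S-stationary limits if upper level strict complementarity (ULSC) also holds. We generalize their theorem and obtain stronger conclusions for a one-sided form of the regularization. We assume that the two functions of each biactive pair have different gradients, which slack variables always ensure. For a smooth penalty method with smoothing parameter $t$ and penalty parameter $\rho$, the condition $\rho t\to0$ makes every feasible limit asymptotically M-stationary, with no constraint qualification. Suppose that also $\rho t\ln(1/t)\to\infty$, and that the limit satisfies branchwise error bounds and a second order sufficient condition. Then it is strongly M-stationary, and it is S-stationary if its biactive multipliers are unique. Neither MPCC-LICQ nor ULSC is used. Both parameter conditions are necessary, even for strongly convex quadratic objectives and affine constraints.

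**Key words:** *mathematical programs with complementarity constraints, inexact regularization, second order methods, strong M-stationarity, error bounds*

**Mathematics Subject Classification:** *90C30, 90C33, 90C46*

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{G(z),H(z)\}=0,\tag{1.1}$$

with $C^2$ data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$. Regularization methods approximate (1.1) by smooth programs. These are solved only inexactly, which can weaken the stationarity of the limit [12].

Second order information improves the limit. Under MPCC-LICQ it gives M-stationarity for the Scholtes relaxation [17], the elastic mode [4] and an augmented Lagrangian method [3]. Under the same condition, S-stationarity follows from further hypotheses such as asymptotic weak nondegeneracy [7] or upper level strict complementarity (ULSC) [17]; see also [13]. For the log-exponential regularization of Yin and Zhang [21], Xu, Pang, Lv and Xue [20, Theorem 3.1] proved that limits of approximate second order stationary points are M-stationary under MPCC-LICQ, and S-stationary if ULSC holds as well.

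Other methods avoid one hypothesis or the other. The augmented Lagrangian method of [11] keeps the complementarity set in its subproblems and reaches M-stationarity under the weak condition of AM-regularity [2, 15]. A smoothed augmented Lagrangian method is analyzed in [18]. Wang and Biegler [19] report B-stationary limits of a shifted smoothing under an additional second order condition on the iterates. With combinatorial steps, B-stationarity is obtained under MPCC-LICQ by swapping branches [6], and under MPCC-MFCQ by solving linear MPCCs [14].

Our aim is to go beyond M-stationarity without MPCC-LICQ, MPCC-MFCQ or ULSC, using only approximate second order points of smooth problems. The target is Gfrerer's strong M-stationarity [8]. It lies between M- and S-stationarity and equals the latter under MPCC-LICQ. We use a curvature test with an augmentation parameter $\rho$, and a condition on $\nabla G_i-\nabla H_i$ that can always be arranged by slack variables (Assumption 3.1). The results are as follows.

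1. If $\rho$ and the multipliers are $o(1/t)$, limits are asymptotically M-stationary (Theorem 3.1). They are M-stationary under AM-regularity, and also under an index condition that does not imply AM-regularity. This theorem contains [20, Theorem 3.1].
2. For the one-sided regularization, suppose in addition that the tolerance is $o(t\ln(1/t))$, that the multipliers converge, and that a second order sufficient condition holds. Then limits are strongly M-stationary, and they are S-stationary when the biactive multipliers are unique (Theorem 3.3). This is the main result.
3. A $C^2$ penalty method produces such points, with bounded multipliers at feasible limits that satisfy branchwise error bounds (Theorem 4.2). Its parameter range $t\ll1/\rho\ll t\ln(1/t)$ cannot be enlarged (Theorem 5.1).

We know of no earlier result of the second kind for a regularization method. Second order sufficiency takes the place of ULSC, and neither condition implies the other. The combinatorial methods [6, 14] do not need it, but their constraint qualifications can fail for affine constraints, whereas our error bounds then always hold. The one-sided form is essential, because the second result is false for the scheme of [20] (Example 3.4).

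Section 2 gives the definitions and Section 3 the convergence theorems. Section 4 treats the penalty method, Section 5 proves sharpness, and Section 6 concludes.

Norms are Euclidean unless marked, and $\tau_+=\max\{\tau,0\}$. The letters $C,\gamma$ denote positive constants independent of $k$, which may change from line to line. We use Hoffman's bound [10]: the distance to the nonempty solution set of a fixed system of linear equations and inequalities is at most a constant times the largest violation.

## 2 An Inexact One-Sided Log-exponential Regularization for MPCC

Let $z^*$ be feasible for (1.1), and put

$$\mathcal I_{00}=\{i\mid G_i(z^*)=H_i(z^*)=0\},\quad \mathcal I_{0+}=\{i\mid H_i(z^*)>0\},\quad \mathcal I_{+0}=\{i\mid G_i(z^*)>0\}.$$

The pairs in $\mathcal I_{00}$ are called *biactive*. Write

$$c=(g,h,-G,-H),\qquad y=(\lambda,\mu,u,v),\qquad \mathcal L(z,y)=f(z)+y^Tc(z).$$

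A component $c_j$ is *active* if $c_j(z^*)=0$. The *active gradients* are the indexed family of the corresponding vectors $\nabla c_j(z^*)$. Define the closed sets

$$\begin{aligned}
\mathcal W&=\{y\mid \lambda\ge0,\ y_j=0\text{ whenever }c_j\text{ is inactive}\},\\
\mathcal M&=\{y\in\mathcal W\mid u_iv_i=0\text{ or }u_i,v_i>0,\text{ for each }i\in\mathcal I_{00}\},\\
\Lambda&=\{y\in\mathcal W\mid\nabla_z\mathcal L(z^*,y)=0\}.
\end{aligned}$$

**Definition 2.1** (see [2, 15, 16])**.** The point $z^*$ is

1. *M-stationary* if $\Lambda\cap\mathcal M\ne\emptyset$;
2. *S-stationary* if some $y\in\Lambda$ has $u_i,v_i\ge0$ for all $i\in\mathcal I_{00}$;
3. *AM-stationary* (asymptotically M-stationary) if $\nabla_z\mathcal L(z^k,y^k)\to0$ for some $z^k\to z^*$ and $y^k\in\mathcal M$.

ULSC means that $u_iv_i\neq0$ for all $i\in\mathcal I_{00}$. A multiplier in $\Lambda\cap\mathcal M$ with this property certifies S-stationarity.

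**Definition 2.2.** Let $y\in\Lambda\cap\mathcal M$. For $i\in\mathcal I_{00}$, the gradient of $H_i$ is *released* if $u_i<0$, and the gradient of $G_i$ is *released* if $v_i<0$. All other active gradients are *retained*. We call $y$ a *strong M-multiplier*, and $z^*$ *strongly M-stationary*, if every released gradient is a linear combination of retained ones.

MPCC-LICQ says that the active gradients are linearly independent. In that case a strong M-multiplier releases nothing, so strong M-stationarity is S-stationarity.

Gfrerer [8] formulates the notion through *working sets*. A working set is a subfamily of the active gradients that is a basis of their span, contains all $\nabla h_i$, and contains at least one member of each complementarity pair. He requires a working set and a $y\in\Lambda$ supported on it, with $u_i,v_i\ge0$ whenever both members of pair $i$ belong to it. Degenerate problems may have no working set. The following pivoting argument shows that this is the only difference between the definitions.

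**Lemma 2.3.** *If a working set exists, Definition 2.2 is equivalent to Gfrerer's definition.*

*Proof.* A multiplier as in Gfrerer's definition lies in $\mathcal M$, and its working set consists of retained gradients. So it is a strong M-multiplier.

For the converse, let $E$ consist of the $\nabla h_i$ and the active gradients of the pairs that are not biactive. A working set contains an independent family $T$ formed by $E$ and exactly one member of each biactive pair.

Consider bases $B\supseteq E$ of the span of the active gradients, chosen among those gradients. Call a member of $B$ *signed* if it comes from some $g_i$ or from a biactive pair lying entirely in $B$. Call $(B,y)$ *admissible* if $y\in\Lambda$ is supported on $B$ and is nonnegative on the signed members.

An admissible $(B,y)$ exists. Take a strong M-multiplier; it is supported on retained gradients. By Carathéodory's theorem in the quotient by $\operatorname{span}E$, we can reduce its support outside $E$ to a family independent modulo $E$, without reversing any sign there. Then extend the union of this family and $E$ to a basis by retained gradients. A pair with both members retained has nonnegative coefficients, as required.

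Choose an admissible $(B,y)$ that meets as many biactive pairs as possible and, subject to that, has as many unsigned members in $T$ as possible. Suppose that $B$ misses a biactive pair. Let $e\in T$ belong to this pair and expand $e$ in the basis $B$. Moving $y$ along the resulting linear dependence preserves $\nabla_z\mathcal L(z^*,y)=0$.

If the expansion involves a signed member, move in a direction that decreases its coefficient. Stop as soon as a decreasing signed coefficient is zero, and exchange that member for $e$. The result is admissible and meets one more pair, a contradiction.

Otherwise, since $T$ is independent, the expansion involves an unsigned member $e'\notin T$. Move until its coefficient is zero, and exchange $e'$ for $e$. The result is admissible, meets equally many pairs, and has one more unsigned member in $T$. This is again a contradiction. Hence $B$ is a working set. $\square$

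**Definition 2.4.** We use the following conditions at $z^*$.

1. *AM-regularity* [2, 15]: if $z^k\to z^*$, $y^k\in\mathcal M$ and $\nabla c(z^k)y^k$ converges, then the limit belongs to $\nabla c(z^*)\mathcal M$.
2. The *index condition*: let $\mathcal N$ be the orthogonal complement of the active gradients, and let $r$ be their number minus their rank. For each nonzero $w\in\mathcal M$ with $\nabla c(z^*)w=0$, the matrix $\nabla^2(w^Tc)(z^*)$ is negative definite on a subspace of $\mathcal N$ of dimension greater than $r$.
3. *Branchwise error bounds*: a branch is obtained from (1.1) by replacing each complementarity constraint by $G_i=0\le H_i$ or by $H_i=0\le G_i$. For each branch containing $z^*$ and all $z$ near $z^*$, the distance from $z$ to the branch is at most a constant times the largest violation of its constraints.
4. *MPCC-SOSC* at $(z^*,y)$: we have $d^T\nabla_z^2\mathcal L(z^*,y)d>0$ for all nonzero $d\in\mathcal T$ with $\nabla f(z^*)^Td=0$.

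Here $\mathcal T$ is the MPCC-linearized cone. With gradients taken at $z^*$, it is given by

$$\begin{gathered}\nabla g_i^Td\le0\ \ (g_i\text{ active}),\qquad \nabla h^Td=0,\qquad \min\{\nabla G_i^Td,\nabla H_i^Td\}=0\ \ (i\in\mathcal I_{00}),\\ \nabla G_i^Td=0\ \ (i\in\mathcal I_{0+}),\qquad \nabla H_i^Td=0\ \ (i\in\mathcal I_{+0}).\end{gathered}$$

The index condition adapts an idea from Arutyunov's theory of abnormal problems [5]. It holds vacuously under MPCC-MFCQ. It also holds at the origin for

$$z_1^2+z_2^2-z_3^2-z_4^2=0,\qquad\min\{z_5,z_6\}=0,$$

where $r=1$ and the negative subspaces have dimension two. AM-regularity fails there, because $\frac k2\nabla h(e_1/k)=e_1$ for the first unit vector $e_1$.

We turn to the regularization. For $t>0$ let $\Phi=(\phi_1,\dots,\phi_m)$, where

$$\phi_i(z;t)=-t\ln\big(e^{-G_i(z)/t}+e^{-H_i(z)/t}\big).$$

The program $NLP(t)$ of [20, 21] replaces the complementarity constraints by $\Phi(z;t)=0$, which forces $G,H>0$. In the manner of Scholtes [17], we also consider the *one-sided* program

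$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad\Phi(z;t)\le0.\tag{2.1}$$

Put $a_i=\nabla G_i-\nabla H_i$, $\nu_{i1}=(1+e^{(G_i-H_i)/t})^{-1}$ and $\nu_{i2}=1-\nu_{i1}$. Then $\nabla\phi_i=\nu_{i1}\nabla G_i+\nu_{i2}\nabla H_i$, and

$$0<\min\{G_i,H_i\}-\phi_i=t\ln\big(1+e^{-|G_i-H_i|/t}\big)\le t\ln2,\tag{2.2}$$

$$\tfrac12e^{-|G_i-H_i|/t}\le\min\{\nu_{i1},\nu_{i2}\}\le e^{-|G_i-H_i|/t}.\tag{2.3}$$

Both programs are covered by the Lagrangian

$$L=f+\lambda^Tg+\mu^Th-\alpha^TG-\beta^TH-\delta^T\Phi.$$

For $NLP(t)$ one has $\alpha=\beta=0$, and for (2.1) one has $\delta\le0$. We associate with these multipliers the vector $y=(\lambda,\mu,u,v)$, where $u_i=\alpha_i+\delta_i\nu_{i1}$ and $v_i=\beta_i+\delta_i\nu_{i2}$. Differentiation gives

$$\nabla_zL=\nabla_z\mathcal L(z,y),\qquad \nabla_z^2L=\nabla_z^2\mathcal L(z,y)+\frac1t\sum_{i=1}^m\delta_i\nu_{i1}\nu_{i2}\,a_ia_i^T.\tag{2.4}$$

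**Definition 2.5.** Fix $\omega\ge0$, and let $\varepsilon\ge t>0$ and $\rho\ge0$. Given $z$ and multipliers $(\lambda,\mu,\alpha,\beta,\delta)$, set

$$\mathcal A_g=\{i\mid g_i(z)\ge-\varepsilon\},\quad\mathcal A_G=\{i\mid\delta_i=0,\ G_i(z)\le\varepsilon\},\quad\mathcal A_H=\{i\mid\delta_i=0,\ H_i(z)\le\varepsilon\}.$$

Let $J$ have as rows the gradients at $z$ of $g_i$ $(i\in\mathcal A_g)$, $G_i$ $(i\in\mathcal A_G)$, $H_i$ $(i\in\mathcal A_H)$, and of all $h_i$ and $\phi_i$. We call $z$ a *$(t,\varepsilon,\rho)$-point* if

(i) $\|\nabla_zL\|\le\varepsilon$, and $g_i(z)$, $|h_i(z)|$ and $|\min\{G_i(z),H_i(z)\}|$ are at most $\varepsilon$ for all $i$;

(ii) $\lambda,\alpha,\beta$ are nonnegative and vanish outside $\mathcal A_g,\mathcal A_G,\mathcal A_H$, respectively;

(iii) $d^T\nabla_z^2L\,d+\rho\|Jd\|^2\ge-\omega\|d\|^2$ for all $d\in\mathbb R^n$.

The point is *one-sided* if $\delta\le0$.

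The curvature tolerance $\omega$ stays fixed along a sequence. A test of the form (iii) is also used by the stabilized SQP solver in [20, Section 4]. The analysis there keeps only its restriction to a subspace, and so loses the size of $\rho$.

Condition (ii) has a simple consequence. If $\delta_i\ge0$, then $u_i,v_i\ge0$. If $\delta_i\ne0$, then $(u_i,v_i)=\delta_i(\nu_{i1},\nu_{i2})$. In particular $|\delta_i|\le2\|y\|$.

## 3 Convergence Results

In this section $z^k\to z^*$ is a sequence of $(t_k,\varepsilon_k,\rho_k)$-points with $\varepsilon_k\to0$. Thus $t_k\to0$ and $z^*$ is feasible. A superscript $k$ marks quantities belonging to $z^k$.

**Assumption 3.1.** The vectors $a_i(z^*)$, $i\in\mathcal I_{00}$, are linearly independent, or they are nonzero and the points $z^k$ are one-sided.

The first alternative follows from MPCC-LICQ. It also holds for every MPCC once $H(z)$ is replaced by a vector of new variables $s$ and the equation $H(z)-s=0$ is added.

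Our first theorem is a quantitative form of the curvature argument in [7, 17, 20].

**Theorem 3.1.** *Let Assumption 3.1 hold and let $t_k(\rho_k+\|y^k\|)\to0$. Then $\operatorname{dist}(y^k,\mathcal M)\to0$ and $z^*$ is AM-stationary. It is M-stationary if AM-regularity holds or if $\{y^k\}$ is bounded. The sequence $\{y^k\}$ is bounded if the index condition holds.*

*Proof.* For large $k$, the sets $\mathcal A_g^k,\mathcal A_G^k,\mathcal A_H^k$ index only functions active at $z^*$. By (2.3), $\nu^k_{i2}\le e^{-\gamma/t_k}$ for $i\in\mathcal I_{0+}$ and $\nu^k_{i1}\le e^{-\gamma/t_k}$ for $i\in\mathcal I_{+0}$. Since $|\delta_i^k|\le2\|y^k\|=o(1/t_k)$, after decreasing $\gamma$ we obtain

$$y^k_j=O(e^{-\gamma/t_k})\ \ (c_j\text{ inactive}),\qquad \frac{\delta_i^k\nu_{i1}^k\nu_{i2}^k}{t_k}=O(e^{-\gamma/t_k})\ \ (i\notin\mathcal I_{00}).\tag{3.1}$$

Let $i\in\mathcal I_{00}$. Choose a bounded sequence $d^k$ with $(a_i^k)^Td^k=1$. Under the first alternative of Assumption 3.1, require also $(a_j^k)^Td^k=0$ for the other $j\in\mathcal I_{00}$. Under either alternative, the other biactive terms in (2.4) are nonpositive on $d^k$. Since $J^k$ is bounded, (iii) and (3.1) give

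$$-\delta_i^k\nu_{i1}^k\nu_{i2}^k\le Ct_k(1+\rho_k+\|y^k\|)\to0.$$

The larger of the two weights is at least $1/2$. Together with (3.1), this shows that

$$(-\delta_i^k)_+\min\{\nu_{i1}^k,\nu_{i2}^k\}\to0,\qquad i=1,\dots,m.\tag{3.2}$$

Set the inactive components of $y^k$ to zero. In each biactive pair with $\delta^k_i<0$, set the component of smaller modulus to zero. This yields $\bar y^k\in\mathcal M$ with $\|\bar y^k-y^k\|\to0$. Hence $\nabla_z\mathcal L(z^k,\bar y^k)\to0$, and $z^*$ is AM-stationary. Under AM-regularity we get $-\nabla f(z^*)\in\nabla c(z^*)\mathcal M$, which is M-stationarity. If $\{y^k\}$ is bounded, its accumulation points lie in $\Lambda\cap\mathcal M$.

Finally, let the index condition hold and suppose that $\|y^k\|\to\infty$ along a subsequence. We may assume that $y^k/\|y^k\|\to w$. Then $0\ne w\in\mathcal M$ and $\nabla c(z^*)w=0$.

Let $s$ be the number of active gradients. Then $\dim\mathcal N=n-s+r$, so the index condition forces $n>s$. Choose an $(n-s)$-dimensional subspace $U_k$ orthogonal to $\nabla c_j(z^k)$ for all active $c_j$. Along a subsequence, $U_k$ converges to a subspace $U$ of codimension $r$ in $\mathcal N$.

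For unit vectors $d^k\in U_k$, the biactive terms in (2.4) vanish and $\|J^kd^k\|=O(e^{-\gamma/t_k})$. So (iii) gives

$$(d^k)^T\nabla_z^2\mathcal L(z^k,y^k)d^k\ge-\omega-o(1).$$

Dividing by $\|y^k\|$ shows that $\nabla^2(w^Tc)(z^*)$ is positive semidefinite on $U$. But every subspace of $\mathcal N$ of dimension greater than $r$ meets $U$ nontrivially. This contradicts the index condition. $\square$

The approximate second order stationary points of [20] are defined for $NLP(t_k)$ with a tolerance $\eta_k\to0$. They satisfy $\lambda^k_i\ge-\eta_k$, and the quantities

$$\|\nabla_zL\|_\infty,\quad g_i,\quad|\lambda^k_ig_i|,\quad|h_i|,\quad|\phi_i|$$

are at most $\eta_k$ at $z^k$. Moreover, $d^T\nabla_z^2L\,d\ge-\eta_k\|d\|^2$ for all $d\in\bar T_k$. Here $\bar T_k$ is the orthogonal complement of the gradients at $z^k$ of all $h_i$, all $\phi_i$, and the $g_i$ that are active at $z^*$.

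**Proposition 3.2.** *Let $t_k\to0$ and let such points converge to a point $z^*$ satisfying MPCC-LICQ. After an $o(1)$ change of $\lambda^k$, they satisfy the hypotheses of Theorem 3.1 for large $k$, with $\rho_k=0$, a suitable $\omega$, and bounded $\{y^k\}$. Hence Theorem 3.1 contains [20, Theorem 3.1].*

*Proof.* We have $\lambda^k_i\to0$ for inactive $g_i$. In $\nabla_zL$, write $\delta_i^k\nabla\phi_i=u_i^k\nabla G_i+v_i^k\nabla H_i$ for biactive $i$. The constraint gradients that then appear, apart from those of inactive $g_i$, converge up to sign to the active gradients. By MPCC-LICQ the multipliers are bounded.

Fix $i\in\mathcal I_{00}$. As in [20], MPCC-LICQ provides bounded $d^k\in\bar T_k$ with

$$\nabla G_i(z^k)^Td^k=\nu^k_{i2},\qquad\nabla H_i(z^k)^Td^k=-\nu^k_{i1},$$

and orthogonal to $\nabla G_j(z^k)$ and $\nabla H_j(z^k)$ for the other biactive $j$. Since $(a_i^k)^Td^k=1$, formula (2.4) shows that $\delta_i^k\nu^k_{i1}\nu^k_{i2}/t_k\ge-C$. The terms with $i\notin\mathcal I_{00}$ tend to zero by (2.3). Thus $\nabla_z^2L$ is uniformly bounded below on all of $\mathbb R^n$.

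Now set $\lambda_i^k=0$ whenever $\lambda_i^k<0$ or $g_i(z^k)<-\sqrt{\eta_k}$. This changes $\lambda^k$ by $O(\sqrt{\eta_k})$. Definition 2.5 then holds with $\varepsilon_k=C(\sqrt{\eta_k}+t_k)$, $\rho_k=0$ and a fixed $\omega$. $\square$

We come to the main result. Its proof rests on the fact that, within distance $o(t\ln(1/t))$ of $z^*$, both weights of a biactive pair exceed every fixed positive power of $t$.

**Theorem 3.3.** *Let the points $z^k$ be one-sided, let $a_i(z^*)\ne0$ for $i\in\mathcal I_{00}$, and let*

$$\rho_kt_k\to0,\qquad\varepsilon_k=o\big(t_k\ln(1/t_k)\big).\tag{3.3}$$

*Suppose that $y^k\to y^*$ and that MPCC-SOSC holds at $(z^*,y^*)$. Put $N=\{i\in\mathcal I_{00}\mid\min\{u_i^*,v_i^*\}<0\}$. Then:*

*(a) $\|z^k-z^*\|=O(\varepsilon_k)$.*

*(b) $y^*$ is a strong M-multiplier, so $z^*$ is strongly M-stationary.*

*(c) Some $\hat y\in\Lambda$ has $\hat u_i<0$ and $\hat v_i<0$ for every $i\in N$.*

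*(d) If all elements of $\Lambda$ have the same components $(u_i,v_i)_{i\in\mathcal I_{00}}$, then $z^*$ is S-stationary and is a strict local minimizer of (1.1). This applies in particular under MPCC-LICQ.*

*Proof.* By Theorem 3.1, $y^*\in\Lambda\cap\mathcal M$.

(a) We adapt the usual proof of an error bound under second order sufficiency (cf. [9]). Put $\Delta_k=\|z^k-z^*\|$. Suppose that along a subsequence $\varepsilon_k=o(\Delta_k)$ and $(z^k-z^*)/\Delta_k\to d$. Then also $t_k=o(\Delta_k)$. Dividing the feasibility estimates in (i) by $\Delta_k$ gives $d\in\mathcal T$. We claim that, for every $j$,

$$y_j^k\,\nabla c_j(z^*)^Td\ge-o(\Delta_k),\qquad y_j^*\,\nabla c_j(z^*)^Td=0.\tag{3.4}$$

For inactive $c_j$ this follows from (3.1). It is trivial when $\nabla c_j(z^*)^Td=0$. Up to exchanging $G_i$ and $H_i$, two cases remain.

If $g_i$ is active and $\nabla g_i(z^*)^Td<0$, then $g_i(z^k)<-\varepsilon_k$ for large $k$. Hence $\lambda_i^k=0$.

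If $i\in\mathcal I_{00}$ and $\nabla H_i(z^*)^Td>0=\nabla G_i(z^*)^Td$, then $H_i(z^k)>\varepsilon_k$ for large $k$. Hence $\beta_i^k=0$ and $v_i^k=\delta_i^k\nu_{i2}^k\le0$, so $-v_i^k\nabla H_i(z^*)^Td\ge0$. Also $(H_i(z^k)-G_i(z^k))/t_k\to\infty$, so $\nu_{i2}^k\to0$ and $v_i^*=0$. This proves (3.4).

The second relation in (3.4) and $y^*\in\Lambda$ give $\nabla f(z^*)^Td=0$. The first then gives $\nabla_z\mathcal L(z^*,y^k)^Td\ge-o(\Delta_k)$. By (i) and Taylor's formula,

$$o(\Delta_k)=\nabla_z\mathcal L(z^k,y^k)^Td=\nabla_z\mathcal L(z^*,y^k)^Td+\Delta_k\,d^T\nabla_z^2\mathcal L(z^*,y^*)d+o(\Delta_k).$$

Thus $d^T\nabla_z^2\mathcal L(z^*,y^*)d\le0$, contrary to MPCC-SOSC.

(b) By (a) and (3.3), $|G_i(z^k)-H_i(z^k)|/t_k=o(\ln(1/t_k))$ for biactive $i$. So (2.3) gives, for large $k$,

$$\min\{\nu_{i1}^k,\nu_{i2}^k\}\ge\sqrt{t_k},\qquad i\in\mathcal I_{00}.\tag{3.5}$$

Exchange $G_i$ and $H_i$ where necessary so that $u_i^*<0=v_i^*$ for all $i\in N$. For these $i$ and large $k$ we have $\delta_i^k<0$. Therefore $i\notin\mathcal A_G^k\cup\mathcal A_H^k$, and both $\delta_i^k=u_i^k+v_i^k$ and $\delta_i^k\nu_{i1}^k=u_i^k$ converge to $u_i^*$.

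Suppose that some released gradient is outside the span of the retained ones. Then there is a unit vector $d$, orthogonal to all retained gradients, for which

$$N'=\{i\in N\mid\nabla H_i(z^*)^Td\ne0\}$$

is nonempty. We apply (iii) to this fixed $d$.

For large $k$, each row of $J^k$ coming from $g$, $h$, $G$ or $H$ belongs to a function with retained gradient. By (a), its product with $d$ is $O(\varepsilon_k)$. Likewise $\nabla\phi_i(z^k;t_k)^Td=O(\varepsilon_k)$ for $i\notin N'$; for pairs that are not biactive we use here that the inactive weight is $O(e^{-\gamma/t_k})$. For $i\in N'$ this product is $O(\varepsilon_k+\nu_{i2}^k)$. Since $\rho_k\varepsilon_k^2=(\rho_kt_k)(\varepsilon_k^2/t_k)\to0$, we get

$$\rho_k\|J^kd\|^2\le o(1)+C\rho_k\sum_{i\in N'}\nu_{i2}^k.$$

All terms of the sum in (2.4) are negative semidefinite. For $i\in N'$,

$$\delta_i^k\nu_{i1}^k\big((a_i^k)^Td\big)^2\to u_i^*\big(\nabla H_i(z^*)^Td\big)^2<0.$$

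Consequently (iii) yields

$$-\omega\le C-\frac{\gamma-C\rho_kt_k}{t_k}\sum_{i\in N'}\nu_{i2}^k.$$

By (3.3) and (3.5), the right-hand side tends to $-\infty$. This contradiction proves (b).

(c) Let $\tilde y^k\in\mathcal W$ be $y^k$ with its inactive components set to zero. By (i), (a) and (3.1), $\|\nabla_z\mathcal L(z^*,\tilde y^k)\|=O(\varepsilon_k)$. The set $\Lambda$ is a nonempty polyhedron, so Hoffman's bound gives $\hat y^k\in\Lambda$ with

$$\|\hat y^k-\tilde y^k\|=O(\varepsilon_k)=o(\sqrt{t_k}).$$

For $i\in N$, the numbers $\delta_i^k$ have a negative limit. So (3.5) gives $u_i^k,v_i^k\le-\gamma\sqrt{t_k}$. Hence $\hat y=\hat y^k$ has the required signs for any sufficiently large $k$.

(d) For $i\in N$ we have $u_i^*v_i^*=0<\hat u_i\hat v_i$. Uniqueness of the biactive components therefore forces $N=\emptyset$, which is S-stationarity. Now $y^*$ is a KKT multiplier on every branch through $z^*$, and MPCC-SOSC gives the classical second order sufficient condition there. As there are finitely many branches, $z^*$ is a strict local minimizer. $\square$

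The next example shows that Theorem 3.3 fails for $NLP(t)$, even for exact local minimizers under MPCC-LICQ and strong convexity.

**Example 3.4.** Consider

$$\min\ -z_1+z_3+\tfrac12\big(z_1^2+z_3^2+z_4^2+(z_2-8z_4)^2\big)\quad\text{s.t.}\quad\min\{z_1,z_2\}=\min\{z_3,z_4\}=0.$$

At the origin MPCC-LICQ holds and $(u_1,v_1)=(-1,0)$, so the origin is not S-stationary.

The feasible set of $NLP(t)$ is given by $z_1=\chi(z_2)$ and $z_3=\chi(z_4)$, where $z_2,z_4>0$ and $\chi(\tau)=-t\ln(1-e^{-\tau/t})$. The function $\chi$ is positive, decreasing and convex. On this set the objective equals

$$F(z_2,z_4)-\chi(z_2)+\tfrac12\chi(z_2)^2,$$

where $F=\psi(z_4)+\frac12(z_2-8z_4)^2$ and $\psi(\tau)=\chi(\tau)+\frac12\chi(\tau)^2+\frac12\tau^2$. The function $F$ is strongly convex, uniformly in $t$.

Put $\ell=t\ln(1/t)$. For small $t$, the derivative $\psi'(\tau)=\tau-(1+\chi(\tau))/(e^{\tau/t}-1)$ is negative at $\ell/2$ and positive at $\ell$. So $F$ is minimized at $(8\hat\tau,\hat\tau)$ for some $\hat\tau\in(\ell/2,\ell)$. On the disc of radius $\ell/4$ about this point we have $z_2>3\ell$, and hence $\chi(z_2)=O(t^4)$. On its boundary, $F$ exceeds its minimum by at least $\gamma\ell^2$. Thus $NLP(t)$ has a local minimizer over the interior of the disc. These minimizers tend to the origin.

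The hypothesis MPCC-SOSC cannot simply be dropped from Theorem 3.3 either.

**Example 3.5.** Minimize $-z_1$ subject to $\min\{z_1,z_2\}=0$. Take $z=(\chi(\sqrt t),\sqrt t)$, $\delta=-1$ and $\alpha=\beta=0$. Both $\nabla_zL$ and $\nabla_z^2L$ are $O(e^{-1/\sqrt t}/t)$. For small $t$ this is a one-sided $(t,t,0)$-point with $\omega=1$. The limit is the origin, which satisfies MPCC-LICQ and is not S-stationary.

## 4 A Second Order Penalty Method

We now compute the points of Definition 2.5 by smooth unconstrained minimization. Let

$$\theta(\tau)=\begin{cases}\tau_+^3/6,&\tau\le1,\\(\tau^2-\tau)/2+1/6,&\tau\ge1.\end{cases}$$

This function is convex and $C^2$, with $0\le\theta''\le1$ and $\tau_+-\frac12\le\theta'(\tau)\le\tau_+$. Write the constraints of (2.1) as $b\le0$, where $b=(g,h,-h,-G,-H,\Phi)$, and define

$$P(z;t,\rho)=f(z)+\frac1\rho\sum_j\theta\big(\rho\,b_j(z;t)\big).$$

**Algorithm 1.** Choose positive sequences $t_k\to0$ and $\rho_k\to\infty$. For $k=1,2,\dots$, find $z^k$ such that

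$$\|\nabla P(z^k;t_k,\rho_k)\|\le t_k,\qquad\nabla^2P(z^k;t_k,\rho_k)\succeq-I.\tag{4.1}$$

If a feasible point $z^0$ of (1.1) is given, require also $P(z^k;t_k,\rho_k)\le f(z^0)$.

The relevant conditions on the parameters are

$$\rho_kt_k\to0,\tag{4.2}$$

$$\rho_kt_k\ln(1/t_k)\to\infty.\tag{4.3}$$

For example, both hold for $t_k=1/(\rho_k\sqrt{\ln\rho_k})$.

**Remark 4.1.** If $f$ has bounded level sets, so does $P\ge f$, and (4.1) is reached in finitely many descent steps. Indeed, $\nabla^2P$ is uniformly continuous near a compact level set. At any point of that set violating (4.1), a step of fixed small length along the negative gradient or a suitably oriented direction of negative curvature lowers $P$ by a fixed amount. By (2.2), $P(z^0;t,\rho)=f(z^0)$ for feasible $z^0$. The last requirement of the algorithm is therefore met by starting from the better of $z^{k-1}$ and $z^0$.

Let $V_k=\max_jb_j(z^k;t_k)_+$. At $z^k$ define, componentwise,

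$$\begin{gathered}\lambda^k=\theta'(\rho_kg),\qquad\mu^k=\theta'(\rho_kh)-\theta'(-\rho_kh),\\ \alpha^k=\theta'(-\rho_kG),\qquad\beta^k=\theta'(-\rho_kH),\qquad\delta^k=-\theta'(\rho_k\Phi).\end{gathered}$$

**Lemma 4.1.** *With these multipliers, $z^k$ is a one-sided $(t_k,V_k+t_k,\rho_k)$-point with $\omega=1$. Moreover,*

$$\|y^k\|_\infty\le\rho_kV_k\le2\|y^k\|_\infty+\tfrac12.\tag{4.4}$$

*Proof.* We have $\nabla P=\nabla_zL$, so (i) follows from (4.1) and (2.2). If $G_i(z^k)<0$ or $H_i(z^k)<0$, then $\phi_i<0$ and $\delta_i^k=0$. This gives (ii). It also shows that, up to sign, the gradients of the violated constraints $b_j$ are distinct rows of $J^k$. Hence

$$\nabla^2P=\nabla_z^2L+\rho_k\sum_j\theta''(\rho_kb_j)\nabla b_j\nabla b_j^T\preceq\nabla_z^2L+\rho_k(J^k)^TJ^k,$$

which gives (iii).

The largest modulus of a component of $(\lambda^k,\mu^k,\alpha^k,\beta^k,\delta^k)$ is $\theta'(\rho_kV_k)$. By (ii) it lies between $\|y^k\|_\infty$ and $2\|y^k\|_\infty$. The bounds on $\theta'$ now give (4.4). $\square$

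For nonlinear programs, error bounds are known to imply bounded augmented Lagrangian multipliers [1]. Part (b) below adapts this to the smoothed constraints, with the help of the curvature estimate (3.2).

**Theorem 4.2.** *Let (4.2) hold. Let a subsequence generated by Algorithm 1 converge to a feasible point $z^*$ with $a_i(z^*)\neq0$ for all $i\in\mathcal I_{00}$. Along this subsequence the following statements hold.*

*(a) The point $z^*$ is AM-stationary, and hence M-stationary under AM-regularity.*

*(b) If the index condition or the branchwise error bounds hold, then $\{y^k\}$ is bounded and $z^*$ is M-stationary.*

*(c) In the situation of (b), let (4.3) hold, and let MPCC-SOSC hold for every $y\in\Lambda\cap\mathcal M$. Then $\|z^k-z^*\|=O(1/\rho_k)$ and $z^*$ is strongly M-stationary. If all elements of $\Lambda$ have the same biactive components, then $z^*$ is S-stationary and is a strict local minimizer.*

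*Proof.* Since $z^*$ is feasible, $V_k\to0$. By (4.2) and (4.4), $t_k(\rho_k+\|y^k\|)\to0$. Theorem 3.1 now gives (a), and it gives (b) under the index condition.

Assume the branchwise error bounds. If $\{y^k\}$ is unbounded, then $\rho_kV_k\to\infty$ along a further subsequence, and so $t_k=o(V_k)$. After passing to a subsequence and renaming, we may assume that $G_i(z^k)\le H_i(z^k)$ for all $i$ and $k$. The branch

$$\{g\le0,\ h=0,\ G=0,\ H\ge0\}$$

contains $z^*$, and $z^k$ violates its constraints by at most $V_k+t_k$. So it contains points $\bar z^k$ with $\|z^k-\bar z^k\|\le CV_k$. We may assume that the limits

$$d=\lim_k\frac{z^k-\bar z^k}{V_k},\qquad w_j=\lim_k\frac{b_j(z^k;t_k)_+}{V_k}=\lim_k\frac{\theta'(\rho_kb_j(z^k;t_k))}{\rho_kV_k}$$

exist. Then $\max_jw_j=1$.

Let $\tilde b=(g,h,-h,-G,-H,G)$. We have $\tilde b(\bar z^k)\le0$, and $\|\tilde b(z^k)-b(z^k;t_k)\|_\infty\le t_k=o(V_k)$ by (2.2). Thus, whenever $w_j>0$,

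$$\nabla\tilde b_j(z^*)^Td=\lim_k\frac{\tilde b_j(z^k)-\tilde b_j(\bar z^k)}{V_k}\ge w_j.\tag{4.5}$$

Since $\nu^k_{i2}$ is the smaller weight, (3.2) gives

$$\delta_i^k\big(\nabla\phi_i(z^k;t_k)-\nabla G_i(z^k)\big)=-\delta_i^k\nu_{i2}^ka_i^k\to0.$$

Dividing $\nabla P(z^k;t_k,\rho_k)$ by $\rho_kV_k$ and passing to the limit, we therefore obtain $\sum_jw_j\nabla\tilde b_j(z^*)=0$. Taking the inner product with $d$ and using (4.5) yields $0\ge\sum_jw_j^2\ge1$. This contradiction proves (b).

For (c), boundedness of $\{y^k\}$, (4.2) and (4.4) give $\varepsilon_k=V_k+t_k=O(1/\rho_k)$. By (4.3), this is $o(t_k\ln(1/t_k))$. Every subsequence has a further subsequence along which $y^k$ converges to an element of $\Lambda\cap\mathcal M$. Theorem 3.3 applies to each of these and gives all the assertions. $\square$

**Corollary 4.3.** *Let $f$ be strongly convex and let $g,h,G,H$ be affine, with $G_i\not\equiv H_i$ for each $i$. Run Algorithm 1 with a feasible $z^0$ and with parameters satisfying (4.2) and (4.3). Then $\{z^k\}$ is bounded, and every accumulation point is strongly M-stationary.*

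*Proof.* Since $f(z^k)\le f(z^0)$, the sequence is bounded. Also $\theta(\rho_kV_k)\le\rho_k(f(z^0)-\min f)$. As $\theta$ grows quadratically, $V_k\to0$, so accumulation points are feasible. For a biactive affine pair, $a_i=0$ would mean $G_i\equiv H_i$. The branchwise error bounds follow from Hoffman's bound, and $\nabla_z^2\mathcal L=\nabla^2f$ is positive definite. Hence Theorem 4.2(c) applies. $\square$

A pair with $G_i\equiv H_i$ is just the equation $G_i=0$ and can be moved into $h$. So the corollary covers every feasible affine constraint system, however degenerate.

## 5 Sharpness of the Parameter Conditions

**Theorem 5.1.** *Let $t_k\to0$ and $\rho_k\to\infty$.*

*(a) If (4.2) fails, there is a problem for which a subsequence of local minimizers of $P(\cdot;t_k,\rho_k)$ converges to a point that satisfies MPCC-MFCQ and is not M-stationary.*

*(b) If (4.3) fails, there is a problem for which a subsequence of local minimizers converges to a point that satisfies MPCC-LICQ and is not S-stationary.*

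*Both problems have a strongly convex quadratic objective and affine constraints. Consequently, the conclusion of Corollary 4.3 holds for all problems and iterates admitted there if and only if (4.2) and (4.3) hold.*

*Proof.* In both parts $z\in\mathbb R^3$, $G=z_1$ and $H=z_2$. We omit the index $k$ and take it large.

(a) Pass to a subsequence with $\rho t\ge\kappa>0$, and put $K=\max\{1,1/\kappa\}$. Let

$$f=-3K(z_1+z_2)+2z_3+\tfrac12\|z\|^2,\qquad g_\pm=\pm K(z_1-z_2)-z_3.$$

The direction $(0,0,1)$ shows that MPCC-MFCQ holds at the origin. Every $y\in\Lambda$ has $\lambda_++\lambda_-=2$ and

$$u=-3K+K(\lambda_+-\lambda_-)\le-K,\qquad v=-3K-K(\lambda_+-\lambda_-)\le-K.$$

So the origin is not M-stationary. Consider the point

$$z_1=z_2=t\ln2+\frac{3K+\frac14-t\ln2}{1+\rho/2},\qquad z_3=-\frac3{1+2\rho}.$$

Here $\phi=z_1-t\ln2$, and $\rho\phi$ and $\rho g_\pm$ exceed $1$. Substitution gives $\nabla P=0$ and $|\delta|=2(3K-z_1)<6K$. With $a=(1,-1,0)^T$, formula (2.4) gives

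$$\nabla^2P\succeq I+\Big(2\rho K^2-\frac{6K}{4t}\Big)aa^T\succeq I,$$

because $K\rho t\ge1$. These points are strict local minimizers, and they tend to the origin.

(b) Pass to a subsequence with $\rho t\ln(1/t)\le\kappa$, and put $K=2+2\kappa$. Let

$$f=-z_1-z_3+\tfrac12\big(z_1^2+z_3^2+(z_2-Kz_3)^2\big),\qquad h=z_3.$$

At the origin MPCC-LICQ holds and $(u,v)=(-1,0)$, so the origin is not S-stationary. The function

$$P^0=f+\rho^{-1}\big(\theta(\rho z_1)+\theta(\rho z_3)+\theta(-\rho z_3)\big)$$

is strongly convex, uniformly in $\rho$. For $\rho\ge2$ its minimizer is $\sigma(1,K,1)$, where $\sigma=3/(2+2\rho)\ge1/\rho$.

On the ball of radius $\sigma/2$ about this point we have $z_1,z_2>0$, $\rho z_1\le9/4$ and

$$z_2-z_1\ge(K-2)\sigma\ge2t\ln(1/t).$$

By (2.2), $0<z_1-\phi\le t^3$ there. Hence $|P-P^0|\le\frac94t^3$ on the ball. On its boundary, $P^0$ exceeds its minimum by at least $\gamma\sigma^2$, and $\sigma\ge t\ln(1/t)/\kappa$. So $P$ has a local minimizer inside the ball, and these minimizers tend to the origin.

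In both parts the minimizers satisfy (4.1), and their penalty values tend to zero. They are therefore admissible iterates when $z^0=(0,0,1)$ in (a) and $z^0=(0,1,0)$ in (b), since these points are feasible and have $f(z^0)>0$. At all other indices take global minimizers of $P$. In neither case is the limit strongly M-stationary. Together with Corollary 4.3, this proves the last assertion. $\square$

The problem in part (a) also explains the form of test (iii). The points $(t\ln2,t\ln2,0)$ are exact KKT points of $NLP(t)$, with $\lambda_\pm=1$ and $\delta=2(t\ln2-3K)$. Their test subspace $\bar T$ is $\{0\}$. Thus the subspace test of [20] does not ensure M-stationarity, even for affine constraints satisfying MPCC-MFCQ.

## 6 Conclusion

Under Assumption 3.1, an augmented Hessian test gives AM-stationary limits of the log-exponential regularization whenever $\rho$ and the multipliers are $o(1/t)$. This contains the convergence theorem of [20]. For the one-sided penalty method, feasible limits satisfying that assumption, branchwise error bounds and MPCC-SOSC are strongly M-stationary, without MPCC-LICQ or ULSC. This guarantee holds exactly in the parameter range $t\ll1/\rho\ll t\ln(1/t)$. We do not claim B-stationarity when the biactive multipliers are not unique, and we have not tested the method numerically.
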